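# Sharp Oracle Inequalities and Optimal Sample Complexity for Weak Robust Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Robust Compatibility (WRC) measures the stability of the strength of a counterfactual explanation. For $\gamma$-smooth decision boundaries in $[0,1]^{l+1}$ under Tsybakov noise, Xu and Wu showed that excess risk $\varepsilon$ implies an error $O(\varepsilon^{\kappa\gamma/(\gamma+l)})$ in the mean WRC. We prove a stronger inequality, whose exponent depends on an index $j\in\{0,\dots,l\}$ describing how the Bayes boundary meets the sides of the cube. For Euclidean counterfactuals and $\gamma\ge2$, the error is $O(\varepsilon^{\kappa\gamma/(\gamma+j)})$. We determine the optimal exponent for every $\gamma$ and $j$. In the worst case $j=l$ the earlier exponent is optimal, but the sample size it certifies is not. We give a learning algorithm for the whole class that lowers the exponent of the sample size from quadratic to linear in $l$, and we prove a matching lower bound.

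## 1 Introduction

A counterfactual explanation tells a user the smallest change of input that would reverse a decision [Wachter et al., 2017]. It is computed from a trained classifier, so it inherits the statistical error of that classifier.

**Weak Robust Compatibility.** Xu and Wu [2024] call the distance from an instance to its counterfactual the explanatory strength. Their WRC is a weighted local oscillation of this distance. Their main theorem bounds the difference between the mean WRC of a learned classifier and that of the Bayes classifier by
$$O\big(\varepsilon^{\kappa\gamma/(\gamma+l)}\big),\tag{1}$$
where $\varepsilon$ bounds the excess risk. The two classifiers disagree on a set of volume only $O(\varepsilon^\kappa)$. This raises two questions. When is the dimensional loss in (1) real? And how many samples does it take to approximate the WRC?

**Contributions.**

- Conceptually, we introduce the contact index of a boundary (Section 4). For Euclidean counterfactuals and $\gamma>1$, the exponent in (1) can be raised unless the Bayes boundary has a first-order strict extremum at a corner of the cube.
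- Theoretically, we prove an oracle inequality that contains (1), has the optimal exponent for each index, and ignores mistakes close to the Bayes boundary (Theorems 1 and 2). It also bounds the mean absolute error of the WRC, not just the error of its mean.
- Statistically, we find the minimax rate with no logarithmic gap (Theorem 3). This is a polynomial improvement even when the index and the metric are unrestricted. We also show that continuous boundaries, which Xu and Wu left open, admit no uniform sample size (Theorem 4).

## 2 Related works

The closest work is [Xu and Wu, 2024], and we know of no later improvement of (1). Work on robustness to model change, such as [Hamman et al., 2023] and the methods compared by Kostrzewa and Zięba [2026], asks a different question: whether a given counterfactual remains valid.

The boundary model and its minimax excess risk come from Mammen and Tsybakov [1999] and Tsybakov [2004]. The factor $\gamma/(\gamma+l)$ is the classical exponent for bounding the supremum of a Hölder function by its integral. Wang [2011] used such bounds for smooth decision boundaries, and our Lemma 1 is their standard local form. Locatelli et al. [2018] estimate a smooth boundary uniformly with active queries. Reiß and Wahl [2019] estimate integral functionals of a support boundary.

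Our geometric argument bounds the volume of the instances whose nearest boundary point lies in a given cell. This is a version of the boundary measure of Chazal et al. [2007], which extends Federer's [1959] tube formula and is known to concentrate on edges and corners. We combine it with a Calderón–Zygmund stopping argument. Our learner follows the idea of estimation by pairwise tests [Birgé, 2006]. The statistical lower bounds use the methods of Le Cam and Assouad [Tsybakov, 2009].

## 3 Preliminaries

### 3.1 Learning Theory

Let $Q=[0,1]^l$ and $\mathcal X=Q\times[0,1]$, and write $x=(x',x_{l+1})$. The Lebesgue measure of a set $A$ is $|A|$. A distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$ has marginal density $p\in[a,b]$, where $a>0$. Put
$$\eta(x)=\Pr(Y=1\mid X=x),\qquad M=|2\eta-1|.$$
The Bayes classifier is $h^*=\operatorname{sign}(2\eta-1)$. The excess risk of $h$ is
$$R_{\mathcal D}(h)-R_{\mathcal D}(h^*)=\mathbb E\big[M(X)\mathbf 1\{h(X)\ne h^*(X)\}\big].$$
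A learning algorithm maps $T$ independent samples $(X_i,Y_i)$ to a classifier $h_T$.

### 3.2 Counterfactual Explanations

Let $d$ be a metric on $\mathcal X$ with $C_Ld(x,y)\le\|x-y\|_2\le C_Ud(x,y)$. For a continuous $f:Q\to(0,1)$, let $h_f(x)=1$ if $x_{l+1}\ge f(x')$, and $h_f(x)=-1$ otherwise. The counterfactual generator induced by $d$ has explanatory strength
$$\rho_f(x)=\inf\{d(x,y):y\in\mathcal X,\ h_f(y)\ne h_f(x)\}.$$
If $d$ comes from a norm, $\rho_f(x)$ is the distance from $x$ to the graph of $f$. We then call $u\in Q$ an *$f$-foot* of $x$ if $(u,f(u))$ attains this distance.

## 4 Weak Robust Compatibility and the Contact Index

**Definition 1 (WRC [Xu and Wu, 2024]).** Fix $r>0$ and a positive decreasing function $\varphi$ on $[0,\infty)$. The WRC of $h_f$ at $x$ is
$$W_f(x)=\int_{\mathcal X\cap B(x,r)}|\rho_f(x)-\rho_f(y)|\,\varphi(d(x,y))\,dy.$$

When $h^*=h_{f^*}$, we use two losses:
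$$\operatorname{Gap}(h_f)=\big|\mathbb E_xW_f(x)-\mathbb E_xW_{f^*}(x)\big|,\qquad \operatorname{Err}(h_f)=\mathbb E_x\big|W_f(x)-W_{f^*}(x)\big|.$$
The bound (1) concerns $\operatorname{Gap}$, and $\operatorname{Gap}\le\operatorname{Err}$.

**Definition 2 (Contact index).** Let $f\in C^1(Q)$. If $u_i\in\{0,1\}$, let $\partial_i^{\rm out}f(u)=(2u_i-1)\partial_if(u)$ be the outward derivative. The contact index of $f$ is
$$\operatorname{ind}(f)=\max_{u\in Q,\ \sigma=\pm1}\#\{i:u_i\in\{0,1\},\ \sigma\,\partial_i^{\rm out}f(u)>0\}.$$

**Remark 1.** The index bounds the number of constraints $0\le u_i\le1$ that can bind at a Euclidean counterfactual.

- It equals $l$ exactly when all $l$ outward derivatives have the same strict sign at some corner.
- It is at most $k$ if $f$ depends on only $k$ coordinates.
- It is $0$ if the graph meets the sides of the cube at right angles.

## 5 Sharp Rates for PAC WRC-Approximability

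### 5.1 PAC WRC-Approximability

Following Xu and Wu, we ask for a learner with $\Pr(\operatorname{Gap}(h_T)\le\varepsilon)\ge1-\delta$ once $T\ge\operatorname{poly}(1/\varepsilon,1/\delta)$. We require one sample size to work for all distributions under consideration.

### 5.2 Assumptions

**Low Noise Condition.** For some $\alpha\in(0,\infty]$ and $t_0\in(0,1]$,
$$\Pr(M(X)<t)\le(t/t_0)^\alpha\quad\text{for all }t>0.\tag{2}$$
For $\alpha=\infty$ this means $M\ge t_0$ almost surely. Set $\kappa=\alpha/(1+\alpha)$, with $\kappa=1$ if $\alpha=\infty$. This is the standard form of Tsybakov's condition. The main text of [Xu and Wu, 2024] misprints the condition and leaves $\kappa$ undefined, and we read (1) with these standard meanings.

**Smoothness.** Let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma>0$. The Hölder norm $\|f\|_\gamma$ is the largest sup norm of a derivative of order at most $\lfloor\gamma\rfloor$, plus the largest $(\gamma-\lfloor\gamma\rfloor)$-Hölder seminorm of a derivative of order $\lfloor\gamma\rfloor$. For $R\ge1$ and $\tau\in(0,1/4]$, let
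$$\mathcal F_\gamma=\{f:\|f\|_\gamma\le R,\ \tau\le f\le1-\tau\},\qquad\mathcal H_\gamma=\{h_f:f\in\mathcal F_\gamma\}.$$
We assume that $h^*=h_{f^*}$ with $f^*\in\mathcal F_\gamma$. The parameter $\tau$ only keeps the graphs inside the cube, and no constant depends on it.

**Exponents.** The *regular case* is the case where $\gamma>1$ and $d$ is an $\ell_q$ distance with $1<q\le2$. In this case, for $0\le j\le l$, let $\mathcal P_j$ be the set of distributions that satisfy the assumptions and have $\operatorname{ind}(f^*)\le j$. Put
$$\beta=\min(1,\gamma-1),\qquad s_j=(l-j)\beta,\qquad\theta_j=\frac{\gamma}{\gamma+l-s_j}.$$
For any other $\gamma$ and $d$ we allow only $j=l$, with $s_l=0$ and $\theta_l=\gamma/(\gamma+l)$. In all cases $\mathcal P_l$ is the whole class, with no condition on the index.

Constants $c,C>0$ depend only on $l,\gamma,R,a,b,\alpha,t_0,d,r,\varphi$.

### 5.3 Theoretical Results

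All proofs are in the appendices. For $\lambda>0$, define the excess risk outside a band around the Bayes boundary:
$$\mathcal E_\lambda(h)=\mathbb E\big[M(X)\mathbf 1\{h(X)\ne h^*(X),\ |X_{l+1}-f^*(X')|>\lambda\}\big].$$

**Theorem 1 (Oracle inequality).** *Let $\mathcal D\in\mathcal P_j$ and $h=h_f\in\mathcal H_\gamma$.*

*(a) For every $\lambda>0$,*
$$\operatorname{Err}(h)\le C\Big(\lambda+\lambda^{1-1/\theta_j}\,\mathcal E_\lambda(h)^\kappa\Big).\tag{3}$$
*In particular, on the event that $h_T\in\mathcal H_\gamma$ has excess risk at most $\varepsilon$,*
$$\operatorname{Gap}(h_T)\le\operatorname{Err}(h_T)\le C\varepsilon^{\kappa\theta_j}.\tag{4}$$

*(b) In the regular case, let $\Omega\subset\mathcal X$ be measurable and $0\le k\le l$. Suppose that every point of $\mathcal X\cap\bigcup_{x\in\Omega}B(x,r)$ has an $f$-foot and an $f^*$-foot, each with at most $k$ coordinates in $\{0,1\}$. Then $\mathbb E_x[\mathbf 1_\Omega|W_f-W_{f^*}|]$ obeys the same bounds with $\theta_k$ in place of $\theta_j$, whatever the index of $f^*$.*

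For $j=l$, (4) implies (1). For every $j<l$ the exponent is strictly larger, and nothing is assumed about the index of the learned boundary. When $\gamma\ge2$ we have $\theta_j=\gamma/(\gamma+j)$. The rate is then $\varepsilon^\kappa$ for index $0$. By part (b), it is also $\varepsilon^\kappa$ for every Bayes boundary on regions whose counterfactuals avoid the sides of the cube. In these two situations, $\gamma=2$ already beats the bound $\varepsilon^\kappa(\log1/\varepsilon)^{2l}$ that Xu and Wu give for infinitely smooth boundaries.

**Theorem 2 (Sharpness).** *Let $d$ be Euclidean and $a<1<b$. For every $\gamma$, every admissible $j$ and all small $\varepsilon$, there are $\mathcal D\in\mathcal P_j$ and $h\in\mathcal H_\gamma$ with excess risk at most $\varepsilon$ and*
$$\operatorname{Gap}(h)\ge c\,\varepsilon^{\kappa\theta_j}.$$

So no bound in terms of the ordinary excess risk alone can improve the exponent of (1) on all of $\mathcal P_l$. The band in (3) still gives a gain there, because a learner need not locate the boundary inside the band. The next theorem uses this freedom.

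**Theorem 3 (Minimax rate).** *Let $\alpha<\infty$, and define $\nu_j$ by*
$$\frac1{\nu_j}=1+\frac l\gamma+\frac2{\alpha\theta_j}.$$

*(a) Algorithm 1 in Appendix B returns $h_T\in\mathcal H_\gamma$ with*
$$\sup_{\mathcal D\in\mathcal P_j}\mathbb E\operatorname{Err}(h_T)\le CT^{-\nu_j}.$$

*(b) Let $d$ be Euclidean and $a<1<b$. For every learning algorithm and all large $T$, some $\mathcal D\in\mathcal P_j$ has $\mathbb E\operatorname{Err}(h_T)\ge cT^{-\nu_j}$. Moreover, some $\mathcal D\in\mathcal P_l$ has*
$$\Pr\big(\operatorname{Gap}(h_T)\ge cT^{-\nu_l}\big)\ge1/4.$$

By Markov's inequality, $T\ge C(\varepsilon\delta)^{-1/\nu_j}$ samples suffice for PAC WRC-approximation. For fixed $\delta<1/4$, the sample size on the whole class $\mathcal P_l$ is therefore of order
$$\varepsilon^{-(1+l/\gamma)(1+2/\alpha)}.$$
This is sufficient for every admissible metric and necessary for the Euclidean one.

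**Comparison.** No learner can guarantee an excess risk of smaller order than $T^{-(1+\alpha)/(2+\alpha+\alpha l/\gamma)}$ for these boundaries [Mammen and Tsybakov, 1999; Tsybakov, 2004]. Thus (1), combined with any excess risk guarantee, certifies at best the sample size
$$\varepsilon^{-(1+l/\gamma)(1+l/\gamma+2/\alpha)}.$$
The table shows the exponents for Euclidean $d$, $l=10$ and $\gamma=\alpha=2$.

| | WRC error at excess risk $\varepsilon$ | Samples for WRC error $\varepsilon$ |
|---|---|---|
| From (1) | $\varepsilon^{1/9}$ | $\varepsilon^{-42}$ |
| This paper, whole class | $\varepsilon^{1/9}$ | $\varepsilon^{-12}$ |
| This paper, $j=2$ | $\varepsilon^{1/3}$ | $\varepsilon^{-8}$ |
| This paper, $j=0$ | $\varepsilon^{2/3}$ | $\varepsilon^{-7}$ |

**Theorem 4 (Continuity is not enough).** *Let $d$ be Euclidean and $a<1<b$. There is $c>0$ such that, for every $T$ and every learning algorithm, some noise-free distribution with $p\in[a,b]$ and a continuous boundary $f^*:Q\to[1/4,3/4]$ has $\Pr(\operatorname{Gap}(h_T)\ge c)\ge1/4$.*

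## 6 Conclusion

For Euclidean counterfactuals, the dimensional loss between excess risk and WRC has two causes: binding box constraints, and smoothness below two. Theorems 1 and 2 give the exact cost of each. Theorem 3 shows that passing through the excess risk loses a polynomial factor in sample size, even in the worst case.

**Open Problems.** Algorithm 1 uses exhaustive search and must know $\gamma,R,\alpha$ and $j$. An efficient adaptive version would be useful. For $j<l$, our minimax lower bound concerns $\operatorname{Err}$, and the mean WRC alone might be estimable faster. We have not treated the algebraic boundaries that Xu and Wu also ask about.

## Appendix A: Proof of Theorem 1

In all appendices we write $s=s_j$, $\theta=\theta_j$ and $\nu=\nu_j$.

**Lemma 1.** *If $\|F\|_\gamma\le2R$ and $I\subset Q$ is a cube of side $w$, then*
$$\sup_I|F|\le C\Big(w^{-l}\int_I|F|+w^\gamma\Big).$$
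*If $\gamma>1$, the same bound holds for $w\sup_I|\nabla F|$.*

*Proof.* Let $P$ be the Taylor polynomial of $F$ of degree $\lfloor\gamma\rfloor$ at the center of $I$. On $I$ we have $|F-P|\le Cw^\gamma$, and $|\nabla F-\nabla P|\le Cw^{\gamma-1}$ if $\gamma>1$. Rescaling and equivalence of norms on polynomials of bounded degree give $\sup_I|P|+w\sup_I|\nabla P|\le Cw^{-l}\int_I|P|$. ∎

**Lemma 2.** *For continuous $f,g:Q\to(0,1)$, we have $\|\rho_f-\rho_g\|_\infty\le\|f-g\|_\infty/C_L$. If $d$ is an $\ell_q$ distance, $u$ is an $f$-foot of $x$ and $\tilde u$ is a $g$-foot of $x$, then*
$$|\rho_f(x)-\rho_g(x)|\le\max\{|f-g|(u),\ |f-g|(\tilde u)\}.$$

*Proof.* Let $K_f^\pm=\{x\in\mathcal X:\pm(x_{l+1}-f(x'))\ge0\}$. Then $\rho_f=\max_\pm d(\cdot,K_f^\pm)$. Moving points vertically shows that $K_f^\pm$ and $K_g^\pm$ are within Euclidean Hausdorff distance $\|f-g\|_\infty$. This gives the first claim. For the second,
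$$\rho_g(x)\le d\big(x,(u,g(u))\big)\le\rho_f(x)+|f-g|(u),$$
and the same holds with the roles exchanged. ∎

**Lemma 3.** *In the regular case, let $\operatorname{ind}(f^*)\le j$. Let $I\subset Q$ be a closed dyadic cube of side $w$, and let $g\in\mathcal F_\gamma$ satisfy $|\nabla g-\nabla f^*|\le Kw^\beta$ on $I$. Then the set $N_g(I)$ of points of $\mathcal X$ with a $g$-foot in $I$ satisfies*
$$|N_g(I)|\le C_Kw^{s_j}.$$
*If only feet with at most $k$ coordinates in $\{0,1\}$ are counted, the volume is at most $C_Kw^{s_k}$, whatever the index.*

*Proof.* We may assume $w\le1/2$. Choose $v\in I$ lying on every facet of $Q$ that $I$ meets. Let $\psi(y)=\operatorname{sign}(y)|y|^{1/(q-1)}$. This function is odd and increasing, and it is locally Lipschitz because $q\le2$.

Let $x$ have a $g$-foot $u\in I$, and put $t=x_{l+1}-g(u)$ and $\bar t=x_{l+1}-g(v)$. The point $u$ minimizes $\sum_{i\le l}|x_i-u_i|^q+|x_{l+1}-g(u)|^q$ over $Q$. Since $0\le x_i\le1$, the first-order conditions read
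$$x_i=u_i-t\,\psi(\partial_ig(u))\quad\text{if }0<u_i<1,$$
$$|x_i-u_i|\le t\,\psi(\partial_i^{\rm out}g(u))\quad\text{if }u_i\in\{0,1\}.$$
We also have $|t|\le1$, $|t-\bar t|\le Cw$ and $|\nabla g(u)-\nabla f^*(v)|\le C_Kw^\beta$.

In the first case it follows that
$$\big|x_i-v_i+\bar t\,\psi(\partial_if^*(v))\big|\le C_Kw^\beta.$$
In the second case $u_i=v_i$, and $|x_i-v_i|\le C_Kw^\beta$ unless $t\,\partial_i^{\rm out}f^*(v)>0$. By Definition 2, this exception occurs for at most $j$ indices.

So at least $l-j$ of the coordinates $x_1,\dots,x_l$ each lie in a union of two intervals of length $2C_Kw^\beta$. These intervals depend on $x$ only through $x_{l+1}$. Sum over the choices of coordinates and apply Fubini's theorem. For the last claim, the first case alone supplies $l-k$ such coordinates. ∎

**Proposition 1.** *For $\mathcal D\in\mathcal P_j$, $f\in\mathcal F_\gamma$ and $\lambda>0$,*
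$$\operatorname{Err}(h_f)\le C\Big(\lambda+\lambda^{1-1/\theta}\int_Q(|f-f^*|-\lambda)_+\Big).\tag{5}$$

*Proof.* Put $F=f-f^*$. The triangle inequality in Definition 1 gives
$$\operatorname{Err}(h_f)\le2b\,\varphi(0)\int_{\mathcal X}|\rho_f-\rho_{f^*}|.\tag{6}$$
If $\lambda\ge1$, Lemma 2 finishes the proof. Otherwise choose a dyadic number $w\le1$ with $\lambda\le w^\gamma<2^\gamma\lambda$.

Call a dyadic cube $I$ of side $w_I\ge w$ *heavy* if $\int_I|F|>2w_I^{\gamma+l}$. The cube $Q$ is not heavy, since $|F|\le1$. Let $\mathcal B$ be the family of maximal heavy cubes. Each $I\in\mathcal B$ has a parent that is not heavy, so Lemma 1 gives
$$\sup_I|F|\le Cw_I^\gamma,\qquad\text{and}\qquad\sup_I|\nabla F|\le Cw_I^{\gamma-1}\ \text{ if }\gamma>1.\tag{7}$$
The rest of $Q$ is covered by cubes of side $w$ that are not heavy. On them $|F|\le C\lambda$, again by Lemma 1.

A heavy cube satisfies $\int_I(|F|-\lambda)_+\ge w_I^{\gamma+l}$. The cubes in $\mathcal B$ have disjoint interiors and $s\le l$, so
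$$\sum_{I\in\mathcal B}w_I^{\gamma+s}\le w^{s-l}\sum_{I\in\mathcal B}w_I^{\gamma+l}\le\lambda^{1-1/\theta}\int_Q(|F|-\lambda)_+.\tag{8}$$

If $s=0$, then $\|F\|_\infty\le C\lambda+C\sum_{\mathcal B}w_I^\gamma$. The first claim of Lemma 2, with (6) and (8), proves (5).

If $s>0$, we are in the regular case. The second claim of Lemma 2 gives
$$|\rho_f-\rho_{f^*}|\le C\lambda+C\sum_{I\in\mathcal B}w_I^\gamma\,\mathbf 1_{N_f(I)\cup N_{f^*}(I)}.\tag{9}$$
By (7), Lemma 3 applies on each $I\in\mathcal B$ to both $g=f$ and $g=f^*$. Hence the integral of (9) is at most $C\lambda+C\sum_{\mathcal B}w_I^{\gamma+s}$. Now apply (6) and (8). ∎

*Proof of Theorem 1.* Let $U\subset\mathcal X$ be measurable with positive probability, and take $t=t_0(\Pr(U)/2)^{1/\alpha}$. By (2), $M\ge t$ on at least half of the probability of $U$. This gives the usual inequality [Tsybakov, 2004]
$$\mathbb E[M\mathbf 1_U]\ge t_0(a|U|/2)^{1/\kappa}.$$
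The set $U=\{h\ne h^*,\ |x_{l+1}-f^*(x')|>\lambda\}$ has volume $\int_Q(|f-f^*|-\lambda)_+$. This volume is therefore at most $C\mathcal E_\lambda(h)^\kappa$, and (5) gives (3). Taking $\lambda=\varepsilon^{\kappa\theta}$ gives (4).

For (b), let $\mathcal X_k$ be the set of points that have feet of the stated kind. The analogue of (6) on $\Omega$ needs only the integral over $\mathcal X_k$. Use those feet in (9), and apply the last claim of Lemma 3. The argument then runs with $s_k$ in place of $s$. ∎

## Appendix B: Proof of Theorem 3(a)

Let $w$ be the smallest number of the form $2^{-k}$ with $w^\gamma\ge T^{-\nu}$. Put $\lambda=w^\gamma$ and $v_0=\lambda w^l$. By the definition of $\nu$,
$$\lambda\le2^\gamma T^{-\nu},\qquad Tv_0\ge\lambda^{-2/(\alpha\theta)}\ge1.\tag{10}$$

Partition $Q$ into cubes $I$ of side $w$. For $f\in\mathcal F_\gamma$, let $P_{f,I}$ be its Taylor polynomial of degree $\lfloor\gamma\rfloor$ at the center of $I$, with coefficients rounded to multiples of $\lambda$. Only finitely many polynomials arise, and $|f-P_{f,I}|\le C_0\lambda$ on $I$ for some $C_0=C_0(l,\gamma,R)$. Define
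$$A_I(f,g)=\{x:x'\in I,\ P_{f,I}(x')+C_0\lambda<x_{l+1}<P_{g,I}(x')-C_0\lambda\},$$
$$\xi_I^{f,g}=\mathbf 1_{A_I(f,g)}-\mathbf 1_{A_I(g,f)},\qquad v_I(f,g)=\int|\xi_I^{f,g}|.$$
The function $\xi_I^{f,g}$ vanishes except between the graphs of $f$ and $g$. Where it is nonzero, it equals $h_f$.

> **Algorithm 1 (Minimizing the volume of lost votes).**
>
> 1. Say that $f$ *loses to $g$ on $I$* if $v_I(f,g)>v_0$ and $\sum_{i\le T}Y_i\,\xi_I^{f,g}(X_i)\le0$.
> 2. Let $V_I(f)$ be the largest $v_I(f,g)$ over all $g\in\mathcal F_\gamma$ to which $f$ loses on $I$, or $0$ if there is none.
> 3. Return $h_{\hat f}$, where $\hat f$ minimizes $V(f)=\sum_IV_I(f)$ over $\mathcal F_\gamma$.

The criterion depends on $f$ only through $(P_{f,I})_I$. So the minimum can be taken over a fixed finite set of representatives.

**Step 1: reduction to $V(f^*)$.** By construction and Lemma 1,
$$\int_I(|f-g|-4C_0\lambda)_+\le v_I(f,g),\qquad\sup_I|f-g|\le C\big(w^{-l}v_I(f,g)+\lambda\big).\tag{11}$$
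If $v_I(\hat f,f^*)\le v_0$, then $|\hat f-f^*|\le C_1\lambda$ on $I$, for a constant $C_1\ge4C_0$. Otherwise, since $\xi_I^{f,g}=-\xi_I^{g,f}$, one of $\hat f,f^*$ loses to the other on $I$. In that case $v_I(\hat f,f^*)\le V_I(\hat f)+V_I(f^*)$. Summing over $I$,
$$\int_Q(|\hat f-f^*|-C_1\lambda)_+\le V(\hat f)+V(f^*)\le2V(f^*).\tag{12}$$

**Step 2: one cube and one scale.** We use the following maximal inequality [van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1]. Let $Z_1,\dots,Z_T$ be i.i.d., and let $\mathcal A$ be a finite family of subsets of a set $E$. Let $N$ count the sample points in $E$. For $m\ge2$,
$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_i\big(\mathbf 1_A(Z_i)-\Pr(A)\big)\Big|^m\le C'\,\mathbb EN^{m/2}\le C''\big(1+T\Pr(E)\big)^{m/2}.\tag{13}$$
The constants depend only on $m$ and the VC dimension of $\mathcal A$. We take $m=\alpha+2$.

Fix $I$ and $v=2^kv_0$ with $k\ge0$. Let $\Xi$ be the family of functions $\xi_I^{f^*,g}$ with $v<v_I(f^*,g)\le2v$. If $\Xi$ is empty, then $V_I(f^*)\notin(v,2v]$, so suppose it is not.

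By (11), all members of $\Xi$ vanish outside the band
$$\{x:x'\in I,\ |x_{l+1}-f^*(x')|\le Cvw^{-l}\},$$
which has probability at most $Cv$. Each $Y\xi(X)$ is a signed sum of four indicators of sets $A_I(\cdot,\cdot)\times\{\pm1\}$. Each $A_I(\cdot,\cdot)$ is cut out of the column $I\times[0,1]$ by two polynomial inequalities of bounded degree. The VC dimension is therefore bounded in terms of $l$ and $\gamma$. Since $Tv\ge1$, (13) gives
$$\mathbb E\max_{\xi\in\Xi}\Big|\sum_iY_i\xi(X_i)-T\,\mathbb E[Y\xi(X)]\Big|^m\le C(Tv)^{m/2}.$$

Let $\mu$ be the supremum of all $t$ such that $\{M<t\}$ has volume at most $v/2$ in the column. The column has volume greater than $v$, and $M>0$ almost everywhere, so $0<\mu\le1$. Within the column,
$$|\{M<\mu\}|\le v/2\le|\{M\le\mu\}|.\tag{14}$$
Each $\xi\in\Xi$ equals $h^*$ where it is nonzero. Hence $\mathbb E[Y\xi(X)]=\int|\xi|Mp\ge a\mu v/2$.

Put $G_v(t)=\min\{1,(Tvt^2)^{-m/2}\}$, which is nonincreasing in $t$. Markov's inequality and the right half of (14) give
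$$v\Pr\big(v<V_I(f^*)\le2v\big)\le Cv\,G_v(\mu)\le2C\int_{I\times[0,1]}G_v(M(x))\,dx.\tag{15}$$

**Step 3: summation.** By (2), and because $m>\alpha$,
$$\int_{\mathcal X}G_v(M)\le\frac1a\int_0^1\Pr\big(M<(Tv)^{-1/2}y^{-1/m}\big)\,dy\le C(Tv)^{-\alpha/2}.$$
Sum (15) over $I$ and $k$, and use (10):
$$\mathbb EV(f^*)\le C\sum_{k\ge0}(2^kTv_0)^{-\alpha/2}\le C\lambda^{1/\theta}.$$
Proposition 1, applied with $C_1\lambda$, and (12) now give $\mathbb E\operatorname{Err}(h_{\hat f})\le C\lambda\le CT^{-\nu}$. ∎

## Appendix C: Lower Bounds

Here $d$ is Euclidean. Put
$$k_0=\inf_{x\in\mathcal X}\int_{\mathcal X\cap B(x,r)}\varphi(\|x-y\|_2)\,dy>0,\qquad e=\frac{k_0}{400\,\varphi(0)}\le\frac1{400}.$$

### C.1 A Change of Strength Changes the WRC

**Lemma 4.** *Let $f,g$ be continuous with values within $e^2$ of $1/2$. Suppose that $|f-g|\le H$, and that $f=g$ wherever $u_1>2e$. If $e\le x_{l+1}-1/2\le2e$ and $\rho_g(x)-\rho_f(x)\ge H/6$, then*
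$$W_f(x)-W_g(x)\ge k_0H/12.$$

*Proof.* An $f$-foot $u$ of any point $y$ satisfies
$$\|u-y'\|_2^2\le(y_{l+1}-f(y'))^2-(y_{l+1}-f(u))^2\le4e^2,$$
and likewise for $g$. By Lemma 2, $\rho_f(y)=\rho_g(y)$ whenever $y_1>4e$.

Let $E=\{y_1\le4e\}\cup\{|y_{l+1}-1/2|\le4e\}$, so that $|E|\le12e$. Outside $E$ we have $\rho_f(y)=\rho_g(y)\ge3e\ge\rho_g(x)\ge\rho_f(x)$. There
$$|\rho_f(x)-\rho_f(y)|-|\rho_g(x)-\rho_g(y)|=\rho_g(x)-\rho_f(x)\ge H/6.$$
On $E$ the left side is at least $-2H$. Integrating gives
$$W_f(x)-W_g(x)\ge k_0H/6-26e\varphi(0)H\ge k_0H/12.\qquad∎$$

### C.2 The Construction

The base boundary is chosen so that a fixed fraction of all instances have their feet in about $w^{-s}$ cubes of side $w$. We then place bumps on these cubes.

Let $n$ be large and $L=1/n$. Put $w=L^{1/\beta}$ if $j<l$, and $w=L$ if $j=l$. Then $w\le L$ and $L^{l-j}=w^s$. If $j<l$, we also have $w^\gamma\le L^2$, because $\gamma\ge2\beta$. Define
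$$f_0(u)=\frac12-c_1\sum_{i\le j}u_i-c_1\sum_{i>j}\chi(u_i),\qquad\chi(t)=\begin{cases}L^\gamma|\sin(\pi t/L)|^\gamma,&1<\gamma<2,\\0,&\text{otherwise.}\end{cases}$$
Fix a smooth $\Psi:\mathbb R^l\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]^l$ and is supported in $[-\frac14,\frac14]^l$. Let
$$Z=\{0\}^j\times\big(L\mathbb Z\cap(0,e]\big)^{l-j},\qquad H=c_2w^\gamma,$$
$$f_\omega(u)=f_0(u)+H\sum_{z\in Z}\omega_z\Psi\Big(\frac{u-z}w\Big),\qquad\omega\in\{0,1\}^Z.$$

The bump supports are at least $w/2$ apart and lie in $\{u_1\le2e\}$. By scaling, the Hölder norm of $f_0-1/2$ is at most $Cc_1$ and that of $f_\omega-f_0$ is at most $Cc_2$, uniformly in $n$ and $\omega$. Fix $c_1\le e^2/l$ and $c_2\le e^2$ small enough that every $f_\omega$ lies in $\mathcal F_\gamma$. Each $f_\omega$ is then within $e^2$ of $1/2$. For $i>j$, the derivative $\partial_if_\omega$ vanishes where $u_i\in\{0,1\}$. Hence $\operatorname{ind}(f_\omega)\le j$.

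With $c_3=ec_1/16$, define the disjoint sets
$$G_z=\big\{x\in\mathcal X:\ e\le x_{l+1}-\tfrac12\le2e,\ \ x_i\le c_3\ (i\le j),\ \ |x_i-z_i|\le c_3L\ (j<i\le l)\big\}.$$
We have $|G_z|\ge cw^s$ and $cw^{-s}\le\#Z\le w^{-s}$. Thus $\sum_z|G_z|\ge c$.

**Lemma 5.** *If $\omega_z=1$ and $\omega'_z=0$, then $W_{f_\omega}-W_{f_{\omega'}}\ge k_0H/12$ on $G_z$.*

*Proof.* Fix $x\in G_z$. Put $t(u)=x_{l+1}-f_0(u)\in[e,3e]$ and $J(u)=\|x'-u\|_2^2+t(u)^2$. Let $u$ minimize $J$ on $Q$, so that $J(u)=\rho_{f_0}(x)^2$.

We first show that $\|u-z\|_\infty\le w/8$. For $i\le j$ we have $\partial_iJ\ge2(ec_1-c_3)>0$ on $Q$, so $u_i=0=z_i$. For $i>j$, replacing $u_i$ by $z_i$ lowers $t$ by $c_1\chi(u_i)$. Minimality therefore gives
$$(u_i-x_i)^2+2ec_1\chi(u_i)\le(z_i-x_i)^2.\tag{16}$$
Hence $d_i:=|u_i-z_i|\le2c_3L$. If $\gamma\ge2$, this is at most $w/8$. If $1<\gamma<2$, then $\chi(u_i)\ge d_i^\gamma$, and (16) gives $2ec_1d_i^\gamma\le2c_3Ld_i$. So $d_i^{\gamma-1}\le L/16=w^{\gamma-1}/16$, and again $d_i\le w/8$.

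It follows that $f_\omega(u)=f_0(u)+H$, so
$$\rho_{f_\omega}(x)^2\le J(u)-2t(u)H+H^2\le\rho_{f_0}(x)^2-eH.$$
Both distances are at most $3e$. Therefore $\rho_{f_\omega}(x)\le\rho_{f_0}(x)-H/6$.

Next we show that $\rho_{f_{\omega'}}(x)\ge\rho_{f_0}(x)$. It suffices to consider graph points above some $v$ in the support of a bump other than the one at $z$. Such bumps exist only if $j<l$. Some $i>j$ then has $|v_i-x_i|\ge L/2$. Replacing $v_i$ by $z_i$ shows that $J(v)\ge J(u)+L^2/8$. The bump reduces the squared distance by at most $2t(v)H\le H\le L^2/8$. So these graph points are no closer to $x$ than $\rho_{f_0}(x)$.

Lemma 4 now applies with $f=f_\omega$ and $g=f_{\omega'}$. ∎

**Choice of density.** Let $f_{\mathbf 1}$ be the boundary with all bumps present, and put $\Gamma=W_{f_{\mathbf 1}}-W_{f_0}$. Lemma 5 gives $\int|\Gamma|\ge cH$. Let $\sigma=\operatorname{sign}\Gamma$, $\bar\sigma=\int\sigma$ and $c_4=\frac12\min(1-a,b-1)$. Then $p_1=1+c_4(\sigma-\bar\sigma)$ is a density with values in $[a,b]$, and
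$$\int\Gamma p_1=(1-c_4\bar\sigma)\int\Gamma+c_4\int|\Gamma|.$$
So at least one of the densities $p=1$ and $p=p_1$ satisfies
$$\Big|\int\Gamma p\Big|\ge\frac{c_4}3\int|\Gamma|\ge cH.\tag{17}$$

**Choice of labels.** Let
$$S_z=\{x:f_0(x')\le x_{l+1}<f_0(x')+H\Psi((x'-z)/w)\},\qquad S=\bigcup_zS_z.$$
Then $|S_z|\le w^{\gamma+l}$ and $|S|\le w^{\gamma+l-s}=w^{\gamma/\theta}$. Put $\zeta=(bw^{\gamma/\theta})^{1/\alpha}$. This is $1$ if $\alpha=\infty$, and otherwise it is at most $1/2$ for large $n$.

Given a density $p\in[a,b]$, define $\mathcal D_\omega$ by
$$2\eta-1=\zeta h_{f_\omega}\ \text{ on }S,\qquad2\eta-1=h_{f_\omega}\ \text{ off }S.$$
For $\alpha<\infty$, condition (2) holds because $\Pr(S)\le\zeta^\alpha$. For $\alpha=\infty$ it holds because $M=1$. Thus $\mathcal D_\omega\in\mathcal P_j$, with Bayes boundary $f_\omega$.

### C.3 Proofs of Theorems 2, 3(b) and 4

*Proof of Theorem 2.* Take $\mathcal D_0$ with the density from (17), and let $h=h_{f_{\mathbf 1}}$. The excess risk is at most $\zeta b|S|\le(bw^{\gamma/\theta})^{1/\kappa}$. Choose the smallest $n$ for which this is at most $\varepsilon$. Consecutive values of $w$ have bounded ratio, so $w^\gamma\ge c\varepsilon^{\kappa\theta}$. Now apply (17). ∎

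*Proof of Theorem 3(b).* If $\omega$ and $\omega'$ differ only at $z$, then $\mathcal D_\omega$ and $\mathcal D_{\omega'}$ differ only in the labels on $S_z$. Therefore
$$\mathrm{KL}\big(\mathcal D_\omega^{\otimes T}\,\|\,\mathcal D_{\omega'}^{\otimes T}\big)\le4Tb\,\zeta^2w^{\gamma+l}=CTw^{\gamma/\nu}.$$
Choose the smallest $n$ for which the right side is at most $1/2$. Then $H\ge cT^{-\nu}$. By Pinsker's inequality, the two laws are within total variation $1/2$.

Take $p=1$, and let $\widehat W$ be any function computed from the sample. By Lemma 5, every such pair satisfies
$$\mathbb E_\omega\int_{G_z}|\widehat W-W_{f_\omega}|+\mathbb E_{\omega'}\int_{G_z}|\widehat W-W_{f_{\omega'}}|\ge\frac{k_0H|G_z|}{24}.$$
Average over $\omega$ and sum over $z$. Some $\omega$ then has $\mathbb E_\omega\int|\widehat W-W_{f_\omega}|\ge cH$. Taking $\widehat W$ to be the WRC of $h_T$ proves the first claim.

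If $j=l$, then $Z$ is a single point and there are two distributions. With the density from (17), their Bayes classifiers have mean WRCs at least $cH$ apart. The total variation between the samples is at most $1/2$. So under one of the two distributions, any estimate misses by at least $cH/2$ with probability at least $1/4$. ∎

*Proof of Theorem 4.* Use the construction with $j=l$, but set $H=e^2$ and $\zeta=1$ for all $n$. With a single bump, the relation $H=c_2w^\gamma$ plays no role in Lemma 5 or (17), so both still hold. We obtain two noise-free distributions with continuous boundaries, whose mean WRCs differ by a constant independent of $n$. Their labels differ only on a set of probability at most $bw^l$. For large $n$, the total variation between the samples is at most $Tbw^l\le1/2$. Conclude as in the previous proof. ∎

## References

- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325, 2006.
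- F. Chazal, D. Cohen-Steiner and Q. Mérigot. Stability of boundary measures. arXiv:0706.2153, 2007.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.
- F. Hamman, E. Noorani, S. Mishra, D. Magazzeni and S. Dutta. Robust counterfactual explanations for neural networks with probabilistic guarantees. *ICML*, 2023.
- M. Kostrzewa and M. Zięba. Robust to which model change? A unified evaluation of robust counterfactual explanations. arXiv:2609.30918, 2026.
- A. Locatelli, A. Carpentier and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. *ALT*, 2018.
- E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 27:1808–1829, 1999.
- M. Reiß and M. Wahl. Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli*, 25:2597–2619, 2019.
- A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32:135–166, 2004.
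- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- S. Wachter, B. Mittelstadt and C. Russell. Counterfactual explanations without opening the black box: automated decisions and the GDPR. *Harvard J. Law & Technology*, 31:841–887, 2017.
- L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *JMLR*, 12:2269–2292, 2011.
- A. Xu and T. Wu. Weak robust compatibility between learning algorithms and counterfactual explanation generation algorithms. arXiv:2405.20664, 2024.
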